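\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rnd}{\operatorname{round}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\As}{A_*}
\newcommand{\fro}[1]{\|#1\|_{\mathrm F}}

\begin{document}
\title{Noise-Driven Self-Repair in Associative Memories with Failing Synapses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Associative memories can recall reliably with noisy neurons, but the usual guarantees assume that
the synaptic weights never change. Biological synapses are much shorter-lived than the memories
they hold.

We prove that internal neural noise can make the weights self-correcting. The model is a two-layer
network with integer weights. Its idle activity is linear, has negative feedback, and is driven by
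Gaussian noise of unequal strength in the two layers. Each synapse periodically subtracts from its
weight the scaled and rounded correlation of its two neurons. Every bounded integer weight matrix
with $k$ neurons per layer and degree $d$ extends to a network with $18k+\mathrm{polylog}(kT)$
neurons per layer that retains it for $T$ updates with high probability. Meanwhile, every synapse
is overwritten with arbitrary values at random times, on average once in $d\cdot\mathrm{polylog}(kT)$
time units. No pattern is replayed and no weight is protected. Hebbian matrices of $\alpha n$ random
pattern pairs of length $n$, for any $\alpha<1$, need no extension. They survive overwriting at an
inverse-polynomial rate for a stretched-exponential time, and a small linear number of adversarial
unit changes per update for an exponential time. Conversely, any local mechanism that maintains $b$
bits in failing finite-state synapses needs $\Omega(b)$ bits of entropy in its recent neural activity.
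\end{abstract}

\section{Introduction}
\IEEEPARstart{M}{emories} can last for decades, while the synapses believed to store them fluctuate
and are replaced within weeks \cite{Crick,Mongillo}. Mathematical models of associative memory
mostly set this fact aside. They correct errors in a query by consulting a weight matrix, and they
take the matrix to be permanent.

Karbasi, Salavati, Shokrollahi and Varshney \cite{KSSV} studied memories of exponential capacity
with unreliable neurons, and found that internal noise can improve recall. They proposed treating
noise in the storage phase as part of the external error in the query. A damaged weight, however,
changes the constraints that define the stored patterns, and such damage accumulates. A memory with
unreliable synapses must repair its own decoder, and the damaged decoder is all that it has to work
with.

We show that internal noise makes this possible. As in \cite{KSSV}, we use a bipartite network of
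pattern and constraint neurons, with a separate noise level in each layer. We take the idle activity
to be linear, the noise to be Gaussian, and the weights to be integers. When the constraints are
sufficiently redundant, the stored weights almost cancel out of the noise correlations. What remains
is a syndrome of the \emph{damage}, and each synapse sees the entry that it needs. A single
anti-Hebbian rule, identical at all synapses, then acts as a decoder for the weights. Within this
model we prove the following.

\begin{enumerate}
\item \emph{Every memory with bounded integer weights can be made self-repairing}
(Theorem~\ref{th:main}). A network with $k$ neurons per layer and degree $d$ is part of one with
$18k+\mathrm{polylog}(kT)$ neurons per layer that lasts for $T$ updates, although each synapse fails
independently about once in $d\cdot\mathrm{polylog}(kT)$ time units. The degree and the range of the
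weights grow by polylogarithmic factors. This covers sparse memories of exponential capacity with
such weights, and also dense networks holding $k^2$ arbitrary bits.

\item \emph{Two-layer Hebbian matrices of random patterns are already self-repairing}, at every load
$\alpha<1$. With $n$ neurons per layer, they last for $\exp(\Omega(n^{1/9}))$ updates if each synapse
is overwritten with probability $n^{-5/2}$ per update (Theorem~\ref{th:main}). They last for
$\exp(\Omega(n))$ updates if an adversary makes $\rho n$ unit changes per update, for a small
constant $\rho$ (Theorem~\ref{th:drift}).
\end{enumerate}

We also prove a converse for arbitrary neurons and arbitrary local rules on finite-state synapses
(Theorem~\ref{th:converse}). The information that can be maintained is at most proportional to the
entropy of recent neural activity. A network of finite-state neurons that rests at a fixed point can
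keep only a constant number of bits per neuron, however many synapses it has.

\subsection{Related Work}
The closest earlier work is that of Wei and Koulakov \cite{WK}, to whom we owe the idea that noise
correlations can maintain synapses without replay. They follow the amplitudes of fixed orthogonal
patterns under an averaged plasticity rule, and find that each amplitude can be bistable. As they
point out, a pattern may still turn into something else through changes of individual synapses. That
is the kind of damage corrected here. Other proposals use reactivation or recall of the patterns
\cite{Hopfield08,Fauth}, let neural assemblies drift \cite{Kossio}, or store memories in the
antisymmetric part of the connectivity \cite{Susman}. These rest on simulations and approximate
analysis. We know of no earlier proof that a local rule driven by noise preserves a number of bits
proportional to the number of synapses in a dense network for superpolynomially many synaptic
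lifetimes.

Moore and Chaudhuri \cite{MC} use noise covariances in a linear network, with an anti-Hebbian rule,
to prune synapses while preserving spectral properties. Internally generated fluctuations have also
been used to drive a local repair rule in physical learning networks \cite{EPS}. Our rule has the
different task of restoring unknown weights exactly. Its form, the negative product of constraint
activity and pattern activity, is the usual one for learning linear constraints \cite{XKO,KSS}. We
apply it to noise instead of data.

Memories of exponential capacity \cite{KSS,KSSV,CF} and classical fault-tolerant memories
\cite{Taylor,Varshney} have been analyzed with errors in the states of their components. The function
that each component is meant to compute stays fixed, and the constraints of the code are built into
it. In our setting those constraints are the information that decays.

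The link between incoherence and the separation of a low-rank matrix from sparse errors comes from
robust principal component analysis \cite{CSPW,CLMW}. Before rounding, our mean update is a gradient
step for the log-determinant surrogate of rank \cite{FHB}. Those works use a reliable central
processor. Here the damaged matrix carries out the computation while new damage keeps arriving.

\section{Associative Memory Model}
\subsection{Notation and basic structure}
A bipartite \emph{wiring graph} of maximum degree $\Delta$ joins $n$ pattern neurons to $m$
constraint neurons, and $M=m+n$. Its edges are the synapses. The weights form an integer
$m\times n$ matrix $A$, with $|A_{ij}|\le Q$ for an integer $Q$, and with $A_{ij}=0$ off the wiring.
Initially $A$ equals the \emph{stored matrix} $\As$. We call $E=A-\As$ the \emph{damage}. In a
subspace memory the patterns are solutions of $\As x=0$. Our results concern the weights, and so do
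not depend on which recall algorithm reads them.

We write $\|\cdot\|$ for the Euclidean or operator norm, $\fro{\cdot}$ for the Frobenius norm, and
$X_{SS}$ for the principal submatrix of $X$ on a set $S$ of neurons. For a gain parameter
$\lambda\ge1$, put
\[
K(A)=\begin{pmatrix}0&-A^\top\\ A&0\end{pmatrix},\qquad
R(A)=\bigl(I-K(A)/\lambda\bigr)^{-1},\qquad
F(A)=A\bigl(I+A^\top A/\lambda^2\bigr)^{-1}.
\]
Since $K(A)$ is skew-symmetric, $\|R(A)\|\le1$. The lower left block of $R(A)$ is $F(A)/\lambda$.
The map $F$ keeps the singular vectors and replaces each singular value $\sigma$ by
$f(\sigma)=\sigma/(1+\sigma^2/\lambda^2)$.

\subsection{Noise model}
When the memory is idle, the activities $x\in\mathbb R^n$ and $y\in\mathbb R^m$, measured from their
baselines, obey
\begin{equation}\label{eq:dyn}
dx=(-x-A^\top y/\lambda)\,du+\sqrt2\,\upsilon\,dB_x,\qquad
dy=(-y+Ax/\lambda)\,du+\sqrt2\,\nu\,dB_y .
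\end{equation}
Here $u$ is time, $B_x$ and $B_y$ are independent standard Brownian motions, and the activity starts
at zero. Thus constraint neurons report violations and feed them back with a negative sign. The
\emph{internal noise} levels satisfy $\upsilon>\nu\ge0$. Positive constants $c,C$ and implied
constants may depend on $\nu/\upsilon$, and on $\alpha$ or $\gamma_0$ where these appear.

Time is divided into \emph{epochs} of length $2N$, and weights change only at the ends of epochs. We
consider two kinds of synaptic noise, each applied after the update described below.

\emph{Turnover.} In each epoch each synapse \emph{fails} with probability $\epsilon$, independently
of the other failures and of the neural noise. Its weight is then replaced by any integer in
$[-Q,Q]$, chosen by an adversary who knows the past. The mean \emph{synaptic lifetime} is
$2N/\epsilon$.

\emph{Drift.} In each epoch an adversary who knows the past adds to $A$ an integer matrix of
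squared Frobenius norm at most $\rho n$, keeping the weights in range. For example, it may change
any $\lfloor\rho n\rfloor$ weights by $\pm1$.

\subsection{Repair algorithm}
Every synapse runs Algorithm~\ref{alg}, with a common parameter $\gamma\in(0,1]$. Rounding is to a
nearest integer. The term $\eta_{ij}$ allows for imprecise arithmetic: it may be any function of the
past with $|\eta_{ij}|\le1/16$. A synapse carries nothing but its weight from one epoch to the next.

\begin{algorithm}[ht]
\caption{One epoch of repair at synapse $(i,j)$}\label{alg}
\begin{algorithmic}[1]
\STATE With time counted from the start of the epoch, measure
$\displaystyle \widehat F_{ij}=\frac{2\lambda}{\upsilon^2-\nu^2}\cdot\frac1N\sum_{u=N+1}^{2N}y_i(u)\,x_j(u)$.
\STATE Subtract $\rnd(\widehat F_{ij}/\gamma^2+\eta_{ij})$ from $A_{ij}$, and clip the result to $[-Q,Q]$.
\end{algorithmic}
\end{algorithm}

\section{Storage Capacity}
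We first identify the redundancy that repair needs, and show that it places little restriction on
what is stored. Let $\Pi$ be the orthogonal projector onto
$\ker K(\As)=\ker\As\oplus\ker\As^\top$. It has no entries between the two layers.

\begin{definition}
The matrix $\As$ is \emph{$(\gamma,\mu,s)$-spread} if the diagonal entries of $\Pi$ lie in
$[7\gamma/8,\gamma]$, its other entries have absolute value at most $\mu$, and every nonzero
singular value of $\As$ is at least $s$.
\end{definition}

\begin{theorem}\label{th:embed}
Let $w\ge16$ be a power of two, let $k'$ be the least multiple of $w^2$ with $k'\ge k$, and let
$t\ge2\ln(36k')$ and $q\ge1$. Every wiring with at most $k$ neurons per layer and degree at most $d$
is an induced subgraph of a wiring with $18k'$ neurons per layer and degree at most $9(d+1)w^2$
that has the following property. Every integer matrix $W$ on the smaller wiring with $|W_{ij}|\le q$
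extends to a $(1,\frac1{8w},8w^2)$-spread integer matrix on the larger one, with entries at most
$2qwt$ in absolute value.
\end{theorem}

\begin{IEEEproof}
Pad $W$ with zeros to size $k'\times k'$. We use the mutually unbiased bases of Wocjan and Beth
\cite{WB}. Split the $k'$ coordinates into copies of the plane $\mathbb F_w^2$, and fix $16$
distinct slopes and a Hadamard matrix of order $w$. For each line of the $a$th slope in each plane,
and each row of the Hadamard matrix, form the vector that carries this row on the line and vanishes
elsewhere. These vectors are the rows of a $k'\times k'$ matrix $U_a$. It has $w$ nonzero entries in
each row and column, and $U_aU_a^\top=U_a^\top U_a=wI$. Lines of different slopes share at most one
point, so $U_aU_b^\top$ has entries in $\{0,\pm1\}$ for $a\ne b$.

Multiply $U_1,\dots,U_8$ on the right by one uniformly random diagonal sign matrix, and
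$U_9,\dots,U_{16}$ by an independent one. This preserves the properties just listed. Stack
$I,U_1,\dots,U_8$ into a $9k'\times k'$ matrix $X$, and $I,U_9,\dots,U_{16}$ into $Y$. Then
$X^\top X=Y^\top Y=(8w+1)I$. Define
\[
W'=\begin{pmatrix}W&wI\\-wI&W^\top\end{pmatrix},\qquad
\As=(Y\oplus Y)\,W'\,(X\oplus X)^\top
=\begin{pmatrix}YWX^\top&wYX^\top\\-wYX^\top&YW^\top X^\top\end{pmatrix}.
\]
The upper left corner of $\As$ is $W$.

Since $W'^\top W'=(W^\top W+w^2I)\oplus(WW^\top+w^2I)$, the matrix $W'$ is invertible, and the
nonzero singular values of $\As$ are at least $w(8w+1)$. The projector $\Pi$ consists of two copies
each of $I-XX^\top/(8w+1)$ and $I-YY^\top/(8w+1)$. Its diagonal entries are at least
$1-w/(8w+1)>7/8$, and its other entries are at most $1/(8w+1)$ in absolute value. Hence $\As$ is
spread as claimed.

Wire $(i,j)$ whenever some term in the product defining $(\As)_{ij}$ can be nonzero for a matrix on
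the given wiring. This depends on neither $W$ nor the signs. It adds no synapse between original
neurons, and it gives degree at most $w(d+1)(8w+1)$.

It remains to bound the entries. Those of $wYX^\top$ are at most $w$. By Hoeffding's inequality, an
entry of $YW$ or $YW^\top$ exceeds $q\sqrt{2wt}$ in absolute value with probability at most
$2e^{-t}$. Given a $Y$ for which none does, an entry of $YWX^\top$ or $YW^\top X^\top$ exceeds
$2qwt$ with probability at most $2e^{-t}$. There are $180k'^2$ entries in all, and
$360k'^2e^{-t}<1$. So a suitable choice of signs exists.
\end{IEEEproof}

The outer-product weights of a bidirectional associative memory \cite{Kosko} need no extension. Let
$\Xi,\Psi$ be independent $n\times p$ matrices of uniform random signs, whose columns are the
pattern pairs. We call $\As=\Psi\Xi^\top$, on the complete bipartite wiring, the
\emph{Hebbian matrix}.

\begin{theorem}\label{th:hebb}
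Fix $\alpha<1$, let $1\le p\le\alpha n$, and put $\bar\gamma=1-p/n$. The Hebbian matrix has the
following properties with probability $1-o(1)$ as $n\to\infty$.
\begin{enumerate}
\item Its entries are at most $3\sqrt{n\ln n}$ in absolute value, and it is
$(\gamma,C\sqrt{\ln n/n},cn)$-spread with $\gamma=\min\{1,1.1\bar\gamma\}$.
\item For fixed $\theta>0$ and a suitable $\beta=\beta(\alpha,\theta)>0$, we have
$\|\Pi_{SS}-\bar\gamma I\|\le\theta$ for every $S$ with at most $\beta n$ neurons in each layer.
\end{enumerate}
\end{theorem}

The proof uses standard random matrix estimates and is given in Appendix~\ref{app:hebb}.

\section{Repair Performance Analysis}
The inequalities (T1)--(T4) used below are stated in Appendix~\ref{app:tools}.

\subsection{What the noise measures}
The first lemma holds for any weights, however damaged. We define $\widehat F_{ij}$ for all pairs
$(i,j)$, wired or not.

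\begin{lemma}\label{lem:noise}
In each epoch, $\widehat F=F(A)+Z+Z'$, where $A$ is the current weight matrix and, for every fixed
matrix $\Phi$ with $\fro\Phi=1$ and every $0<\tau\le\lambda$,
\[
\Pr\{|\langle\Phi,Z\rangle|>\tau\}\le2e^{-cN\tau^2/\lambda^2},\qquad
\Pr\{\fro{Z'}>e^{-N/2}\}\le C\lambda Me^{-N/2}.
\]
\end{lemma}

\begin{IEEEproof}
Write $z=(x,y)$, $\kappa=K(A)/\lambda$, $J=I_n\oplus(-I_m)$ and $a_\pm=(\upsilon^2\pm\nu^2)/2$.
Since $J\kappa=-\kappa J$, the matrix $\Sigma=a_+I+a_-R(A)J$ is symmetric and satisfies
\[
(I-\kappa)\Sigma+\Sigma(I+\kappa)=2(a_+I+a_-J).
\]
This is the Lyapunov equation of \eqref{eq:dyn}, so $\Sigma$ is the stationary covariance. Its norm
is at most $\upsilon^2$, and its lower left block is
\begin{equation}\label{eq:cov}
\Ex\,yx^\top=\frac{\upsilon^2-\nu^2}{2\lambda}\,F(A).
\end{equation}

Condition on the past at the start of the epoch. Let $\tilde z$ be a stationary solution driven by
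the same Brownian increments, and let $F(A)+Z$ be the statistic computed from $\tilde z$. By
\eqref{eq:cov}, $Z$ has mean zero. The matrices $e^{u\kappa}$ are orthogonal, so the covariance
between $\tilde z(u)$ and $\tilde z(v)$ has norm at most $\upsilon^2e^{-|u-v|}$. The $N$ samples
therefore form a Gaussian vector whose covariance has norm at most $3\upsilon^2$. It follows that
$\langle\Phi,Z\rangle$ is a centered quadratic form in standard Gaussians, with operator norm at
most $C\lambda/N$ and Frobenius norm at most $C\lambda/\sqrt N$. Now (T1) gives the first bound.

For the second, It\^o's formula and skew-symmetry give
$\frac{d}{du}\Ex\|z\|^2\le-2\Ex\|z\|^2+2\upsilon^2M$, whatever the weights. So, unconditionally,
$\Ex\|z\|^2\le\upsilon^2M$ at all times, and the same bound holds for $\tilde z$. Moreover
$\|z(u)-\tilde z(u)\|=e^{-u}\|z(0)-\tilde z(0)\|$. The Cauchy--Schwarz inequality gives
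$\Ex\fro{Z'}\le C\lambda Me^{-N}$, and Markov's inequality finishes the proof.
\end{IEEEproof}

Next we show that $F(A)$ is nearly a function of the damage. Let $D=D_x\oplus D_y$ be the diagonal
part of $\Pi$, and define
\[
\widetilde E=D_y^{1/2}ED_x^{1/2},\qquad G(E)=\gamma^{-2}D_y^{1/2}F(\widetilde E)D_x^{1/2}.
\]
The error in the next lemma does not depend on the magnitude of $E$. This is why a completely
overwritten synapse does not mislead healthy parts of the network.

\begin{lemma}\label{lem:syndrome}
Let $\As$ be $(\gamma,\mu,s)$-spread, and let $S$ contain both ends of every damaged synapse. If
$\|(\Pi-D)_{SS}\|+\lambda/s\le\theta\le\gamma/4$, then for every constraint neuron $i\in S$ and
pattern neuron $j\in S$,
\[
\bigl|\gamma^{-2}F(\As+E)_{ij}-G(E)_{ij}\bigr|\le2\lambda\theta/\gamma^4 .
\]
\end{lemma}

\begin{IEEEproof}
The matrix $K(\As)$ is normal, and its nonzero eigenvalues are imaginary with modulus at least $s$.
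Hence
\begin{equation}\label{eq:proj}
\|R(\As)-\Pi\|\le\lambda/s .
\end{equation}
Put $P=R(\As)_{SS}$. Then $\|P-D_{SS}\|\le\theta$, and so
$\|P^{-1}-D_{SS}^{-1}\|\le\frac8{5\gamma}\cdot\theta\cdot\frac8{7\gamma}\le2\theta/\gamma^2$.

Every principal submatrix of $I-K(A)/\lambda$ is invertible, so $R(A)_{SS}$ is the inverse of the
Schur complement onto $S$. Passing from $\As$ to $A=\As+E$ changes only the $S\times S$ block,
from which it subtracts $\kappa=K(E)_{SS}/\lambda$. Therefore
\[
R(A)_{SS}=(P^{-1}-\kappa)^{-1}.
\]
Compare this with $R^\circ=(D_{SS}^{-1}-\kappa)^{-1}$. We have $\|R(A)_{SS}\|\le1$. Also
$\|R^\circ\|\le1$, because the symmetric part of its inverse is at least $I$. The resolvent identity
gives $\|R(A)_{SS}-R^\circ\|\le2\theta/\gamma^2$. Finally,
$R^\circ=(D^{1/2}R(\widetilde E)D^{1/2})_{SS}$, whose $(i,j)$ entry is $\gamma^2G(E)_{ij}/\lambda$.
\end{IEEEproof}

\subsection{Correcting a small block of damage}
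If $E$ is block diagonal on disjoint sets of neurons and zero elsewhere, then so is $G(E)$, and each
block of $G(E)$ depends only on the same block of $E$. We may therefore study one block at a time.

\begin{lemma}\label{lem:heal}
Let $\As$ be $(\gamma,\mu,s)$-spread, $Q\ge t$, and $\lambda=128\,t\sqrt Q$. Consider integer
matrices supported on a fixed set of at most $t$ neurons, with entries at most $2Q$ in absolute
value. Call $E\mapsto E'$ a \emph{repair step} if, for some $|\zeta_{ij}|\le3/16$,
\[
|E'_{ij}|\le\bigl|E_{ij}-\rnd\bigl(G(E)_{ij}+\zeta_{ij}\bigr)\bigr|\qquad\text{for all }i,j.
\]
Any $9Q$ consecutive repair steps end at the zero matrix.
\end{lemma}

\begin{IEEEproof}
The block has at most $t^2/4$ entries, so $a=\fro E\le tQ$. Also
$\frac78\gamma a\le\fro{\widetilde E}\le\gamma a$. If $\sigma_l$ are the singular values of
$\widetilde E$, then
\[
\langle E,G(E)\rangle=\gamma^{-2}\sum_l\sigma_lf(\sigma_l)\ge\tfrac{49}{64}\,af(a),\qquad
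\fro{G(E)}^2\le\gamma^{-2}\sum_lf(\sigma_l)^2\le\langle E,G(E)\rangle .
\]
Thus $\fro{E-G(E)}^2\le a^2-\frac34af(a)$. Rounding and $\zeta$ together change each entry by less
than $1$, so
\[
\fro{E'}\le a-\tfrac38f(a)+t/2 .
\]
If $8t\le a\le tQ$, then $f(a)\ge\frac12\min\{a,\lambda^2/a\}\ge4t$, and the norm falls by at least
$t$. Within $Q$ steps we reach $a\le8t$.

In that range $\|F(\widetilde E)-\widetilde E\|\le(\gamma a)^3/\lambda^2\le\gamma/16$. Since
$\gamma^{-2}D_{ii}D_{jj}\in[49/64,1]$, we obtain
\[
|E_{ij}-G(E)_{ij}-\zeta_{ij}|\le\tfrac{15}{64}|E_{ij}|+\tfrac14 .
\]
If $|E_{ij}|\le1$, this is less than $1/2$, and $E'_{ij}=0$. Otherwise
$|E'_{ij}|\le|E_{ij}|/4+3/4<|E_{ij}|$. So zero entries stay zero and all others shrink. A further
$8t\le8Q$ steps remove them.
\end{IEEEproof}

\subsection{Memory lifetime under turnover}
Given $t$ and $Q$, let $S_r$ be the set of neurons at which some synapse failed during the $18tQ$
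epochs ending with epoch $r$. We say that $\As$ is \emph{retained for $T$ epochs} if, after every
epoch $r\le T$:
\begin{itemize}
\item[(a)] every synapse with an end outside $S_r$ has exactly its original weight;
\item[(b)] $|S_r|\le M/t+2t$;
\item[(c)] a fixed map, which does not depend on $\As$, returns $\As$ from the current weights.
\end{itemize}

\begin{theorem}\label{th:general}
For each $\gamma_0>0$ there is a constant $C_0$ with the following property. Let $\As$ be
$(\gamma,\mu,s)$-spread with $\gamma\ge\gamma_0$, and let $t$ be an integer with $2\ln M\le t\le Q$.
Suppose that
\begin{equation}\label{eq:cond}
\mu\le\frac1{C_0t^2\sqrt Q},\qquad s\ge C_0t^2Q,\qquad \epsilon\le\frac1{C_0\Delta t^4Q^2}.
\end{equation}
Take $\lambda=128\,t\sqrt Q$ and $N=\lceil C_0t^3Q\rceil$. Then, under turnover, $\As$ is retained
for $T$ epochs with probability at least $1-C_0TM^2e^{-t}$. Any given neuron lies in $S_r$ with
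probability at most $1/t$.
\end{theorem}

\begin{IEEEproof}
Put $L=9Q$, $\ell=2tL$, $\theta=\gamma^4/(32\lambda)$, $H=\Pi-D$ and $\delta=\Delta\ell\epsilon$. A
neuron lies in $S_r$ with probability at most $\delta\le18/(C_0t^3Q)\le1/(2t)$. For large $C_0$, we
also have $\lambda/s\le\theta/2$.

\emph{Step 1: three likely events.} We claim that, for each $r$, the following hold except with
probability $CM^2e^{-t}$.
\begin{itemize}
\item[(E1)] No $t$ failures in the epochs $(r-\ell,r]$ form a connected multigraph.
\item[(E2)] Property (b) holds, and $\|H_{SS}\|\le\theta/2$ whenever $S$ is $S_r$ together with one
neuron from each layer.
\item[(E3)] In epoch $r$, every entry of $\widehat F-F(A)$ is at most $\gamma^2/16$ in absolute
value.
\end{itemize}

For (E1), there are at most $M\Delta\ell$ pairs of a synapse and an epoch in the window, and each
shares a neuron with at most $2\Delta\ell$ others. In a graph of maximum degree $g$, a vertex lies in
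at most $(eg)^{t-1}$ connected sets of size $t$. So (E1) fails with probability at most
$M(2e\delta)^t\le Me^{-t}$.

For (E2), we treat the layers separately, since $H$ has no entries between them. Neurons in one
layer have disjoint sets of synapses, so they enter $S_r$ independently. Enlarging $S_r$ only
increases the quantities to be bounded, so we may assume that each enters with probability exactly
$\delta$. We have $\|H\|\le1$. By (T2) and Markov's inequality,
\[
\|H_{S_rS_r}\|\le C(t\mu+\sqrt{\delta t}+\delta)\le\theta/4
\]
except with probability $2e^{-t}$. The last inequality follows from \eqref{eq:cond} for large $C_0$.
By (T4), each neuron $a$ satisfies $\sum_{b\in S_r}H_{ab}^2\le2\delta+t\mu^2\le(\theta/4)^2$ except
with probability $e^{-t}$. Adding one neuron to each layer then raises the norm by at most
$\theta/4$. Applying (T4) to each layer also gives $|S_r|\le2\delta M+2t$ except with probability
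$2e^{-t}$.

For (E3), apply Lemma~\ref{lem:noise} to each entry with $\tau=\gamma^2/32$. From now on we assume
all three events for all $r\le T$.

\emph{Step 2: grouping the failures.} We maintain disjoint sets of neurons, called \emph{wounds},
each with a date. At the end of epoch $r$, first discard the wounds dated $r-L$. Then process the new
failures one at a time. For a failure at $(i,j)$, merge $\{i,j\}$ with the wounds that contain $i$
or $j$, and give the result the date $r$.

Consider a wound that is present at epoch $r$ and was built from $h$ failures. These failures form a
connected multigraph, so the wound has at most $h+1$ neurons. By induction, the intervals of $L$
epochs that start at these failures cover every epoch from the earliest of them to $r$. The failures
therefore lie in $(r-hL,r]$. The first wound to have $h\ge t$ would have $h\le2(t-1)+1<2t$. It would
contain $t$ connected failures within $(r-\ell,r]$, contrary to (E1). Hence every wound has at most
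$t$ neurons and is contained in $S_r$.

\emph{Step 3: damage stays inside wounds.} We show by induction that, after each epoch, the two ends
of every damaged synapse lie in a common wound. This holds initially. Suppose it holds after epoch
$r-1$, with damage $E$. For a synapse $(i,j)$, apply Lemma~\ref{lem:syndrome} with
$S=S_{r-1}\cup\{i,j\}$, as (E2) permits. Together with (E3) this gives
\[
\widehat F_{ij}/\gamma^2+\eta_{ij}=G(E)_{ij}+\zeta_{ij},\qquad|\zeta_{ij}|\le3/16 .
\]
If $i$ and $j$ are not in a common wound, then $G(E)_{ij}=0$ and the update leaves the synapse alone.
Inside each wound the update is a repair step. Indeed, clipping cannot move a weight away from its
original value, and unwired entries stay correct.

A wound dated $r-L$ has now undergone $L$ repair steps with no failure between them. By
Lemma~\ref{lem:heal}, it holds no damage when it is discarded. Each new failure lies in a wound by
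construction. This completes the induction and proves (a).

For (c), start from the weights after epoch $r$ and apply the update $L$ times with
$\widehat F=F(A)$, $\eta=0$ and no failures. The same argument, with $S_r$ fixed, shows that the
result is $\As$.
\end{IEEEproof}

Combining this with the capacity results gives our main theorem.

\begin{theorem}\label{th:main}
Under the dynamics \eqref{eq:dyn}, Algorithm~\ref{alg} and turnover, the following hold.
\begin{enumerate}
\item Take any wiring with at most $k$ neurons per layer and degree at most $d$, and integers
$q\ge1$ and $T\ge2$. For some $t=\Theta(\log(kqT))$, there are a larger wiring, with
$18k+O(q^2t^{10})$ neurons per layer and degree $O(dq^2t^{10})$, and parameters
\[
\gamma=1,\quad Q=O(q^2t^6),\quad\lambda=O(qt^4),\quad N=O(q^2t^9),\quad
\epsilon_0=\Omega\bigl(1/(dq^6t^{26})\bigr)
\]
with this property. Every integer matrix $W$ on the given wiring with $|W_{ij}|\le q$ has an
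extension that, for any $\epsilon\le\epsilon_0$, is retained for $T$ epochs with probability at
least $1-1/T$.
\item Fix $\alpha<1$ and let $p\le\alpha n$ and $\epsilon\le n^{-5/2}$. With
$t=\lfloor n^{1/9}\rfloor$, $Q=\lceil3\sqrt{n\ln n}\rceil$, and suitable $\gamma$, $\lambda$ and
$N\le n$, the Hebbian matrix is retained for $\exp(n^{1/9}/2)$ epochs with probability $1-o(1)$.
\end{enumerate}
In both cases, at most a fraction $3/t$ of the neurons have any incorrect synapse while the matrix
is retained.
\end{theorem}

\begin{IEEEproof}
For the first part, let $t=\lceil C_1\ln(kqT)\rceil$. Apply Theorem~\ref{th:embed} with $w$ the least
power of two that is at least $\max\{16,C_0^2qt^5\}$, and put $Q=2qwt$. Since
$M\le36(k+w^2)$, a large constant $C_1$ ensures that $t\ge2\ln M$ and $C_0TM^2e^{-t}\le1/T$. The
values $\mu=1/(8w)$ and $s=8w^2$ satisfy \eqref{eq:cond}, and $\Delta\le9(d+1)w^2$ gives
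$\epsilon_0$.

For the second part use Theorem~\ref{th:hebb}. Up to logarithmic factors, $\mu t^2\sqrt Q$ is
$n^{-1/36}$, $t^2Q$ is $n^{13/18}$, $\Delta t^4Q^2$ is $n^{22/9}$, and $N$ is $n^{5/6}$. So
Theorem~\ref{th:general} applies for large $n$. The last claim follows from (b), since $M\ge t^2$ in
both cases.
\end{IEEEproof}

In the first part, silencing the added neurons leaves the original wiring, on which the original
recall algorithm can run. Suppose each output symbol of that algorithm depends only on the synapses
of a fixed set of at most $h$ neurons. At every epoch up to $T$, its symbol error probability is then
within $h/t+1/T$ of its value with perfect weights. For a fixed number of message-passing rounds on a
graph of bounded degree, $h$ is constant. With bounded $d$ and $q$, the memory thus lasts for $T$
epochs on synapses that live for only $\mathrm{polylog}(kT)$ time units.

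\subsection{Memory lifetime under adversarial drift}
Against small changes the lifetime is exponential, and the changes need not be random.

\begin{theorem}\label{th:drift}
For each $\alpha<1$ there are $\rho,c,C>0$ such that, for $p\le\alpha n$, the Hebbian matrix has the
following property with probability $1-o(1)$. Take $\gamma=1-p/n$, $Q=\lceil3\sqrt{n\ln n}\rceil$,
$N=\lceil Cn\ln n\rceil$ and a suitable $\lambda=\Theta(\sqrt n)$. Against every drift adversary,
with probability at least $1-e^{-cn}$, we have $\fro{A-\As}^2\le4\rho n$ throughout the first
$e^{cn}$ epochs.
\end{theorem}

\begin{IEEEproof}
Put $\theta=(1-\alpha)^2/66$, $h=4\rho n$ and $\lambda=\sqrt h/\theta$. Assume the conclusions of
Theorem~\ref{th:hebb}, so that $s=\Omega(n)$. Choose $\rho$ so small that $3h\le\beta n$ and
$\lambda^2/s\le\theta$. Suppose that an epoch starts with $\fro E^2\le h$. Then $E$ has at most $h$
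nonzero entries.

Let $\mathcal J$ be any set of at most $2h$ synapses, and let a subscript $\mathcal J$ denote
restriction to these entries. Let $S$ consist of the ends of these synapses and of the damaged ones.
It has at most $3h$ neurons in each layer. The resolvent identity gives
\[
\lambda\bigl(R(A)-R(\As)\bigr)_{SS}=R(A)_{SS}\,K(E)_{SS}\,R(\As)_{SS}.
\]
By \eqref{eq:proj} and Theorem~\ref{th:hebb}, $\|R(\As)_{SS}-\gamma I\|\le2\theta$. Since
$\|E\|/\lambda\le\theta$, also $\|R(A)_{SS}-\gamma I\|\le3\theta$. The right side above is therefore
within $5\theta\sqrt{2h}$ of $\gamma^2K(E)_{SS}$ in Frobenius norm. Moreover
$\|F(\As)\|\le\lambda^2/s\le\theta$, so the restriction of $F(\As)$ to $S$ has Frobenius norm at
most $\theta\sqrt{3h}$. Hence
\[
\fro{(F(A)-\gamma^2E)_{\mathcal J}}\le9\theta\sqrt h .
\]

Next, take a $1/2$-net of the unit sphere on each possible $\mathcal J$. There are $e^{O(n\ln n)}$
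net points in all. Apply Lemma~\ref{lem:noise} to each with $\tau=\theta\sqrt h/2=\theta^2\lambda/2$.
For large $C$, it gives $\fro{(Z+Z')_{\mathcal J}}\le2\theta\sqrt h$ for all $\mathcal J$, except
with probability $e^{-n}$. On this event $V=E-\widehat F/\gamma^2$ satisfies
$\fro{V_{\mathcal J}}\le11\theta\sqrt h/\gamma^2\le\sqrt h/6$ for all $\mathcal J$.

Let $E'$ be the damage after the update. We have $E'_{ij}=0$ if $|V_{ij}|<7/16$, and
$|E'_{ij}|\le|V_{ij}|+9/16$ always. So $|E'_{ij}|\le3|V_{ij}|$, and $\fro{E'_{\mathcal J}}^2\le h/4$
for all $\mathcal J$. As $E'$ is an integer matrix, it has at most $h/4$ nonzero entries. Taking
$\mathcal J$ to be its support gives $\fro{E'}\le\sqrt h/2$. The adversary adds a matrix of norm at
most $\sqrt{\rho n}=\sqrt h/2$, so the next epoch again starts with $\fro E^2\le h$. A union bound
over the epochs completes the proof.
\end{IEEEproof}

The budget $\rho n$ has the best possible order. Changing one bit of one pattern changes $n$ weights
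by $\pm2$. With $\rho=1$, the adversary can reach the midpoint from either matrix in one epoch, and
the stored patterns become ambiguous.

\subsection{Performance in the absence of variability}
Without internal noise, the activity in \eqref{eq:dyn} decays to zero whatever the weights. The next
theorem shows that no other choice of neurons or local rule can do without variable activity.

Consider a network of $m_s$ synapses, each with a state of at most $b_s$ bits. The neurons emit
discrete signals by an arbitrary mechanism. In each epoch, the new state of a synapse is a function
of its old state, its private random bits, and the signals of its two neurons in that epoch. The
synapse is then reset to a fixed state with probability $\epsilon$. Resets and private bits are
independent of each other and of the stored message.

\begin{theorem}\label{th:converse}
Let $b\le m_sb_s$ and $\ell=\lceil\epsilon^{-1}\ln(4m_sb_s/b)\rceil$. Suppose that a uniform $b$-bit
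message can be decoded from the synaptic states after epoch $T\ge\ell$, with error probability at
most $1/4$. Then the signals of the last $\ell$ epochs have joint entropy at least $b/2-1$.
\end{theorem}

\begin{IEEEproof}
Let $\mathsf M$ be the message, $\mathsf X$ the final synaptic states, and $\mathsf Y$ the signals
of the last $\ell$ epochs. Let $\omega$ record the resets and private bits of those epochs. The final
state of a synapse that was reset in this period is determined by $(\mathsf Y,\omega)$. Since
$\omega$ is independent of $\mathsf M$, Fano's inequality gives
\[
\tfrac34b-1\le\mathrm I(\mathsf M;\mathsf X)\le\mathrm H(\mathsf X\mid\omega)
\le\mathrm H(\mathsf Y)+\mathrm H(\mathsf X\mid\mathsf Y,\omega)
\le\mathrm H(\mathsf Y)+m_sb_s(1-\epsilon)^\ell\le\mathrm H(\mathsf Y)+\tfrac14b .
\]
\end{IEEEproof}

In particular, $M$ finite-state neurons that rest at a fixed point during those epochs maintain only
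$O(M)$ bits. To maintain $k^2$ bits with $O(k)$ neurons, when each synapse holds and each neuron
emits per unit time only polylogarithmically many bits, the synaptic lifetime must be at least
$k/\mathrm{polylog}(kT)$.

Theorem~\ref{th:main}, with $d=k$, $q=1$ and $t^{10}=O(k)$, maintains $k^2$ bits on $O(k)$ neurons
with synaptic lifetime $k\cdot\mathrm{polylog}(kT)$. It needs only $O(\log t)$ bits per sample.
Indeed, the coupling in Lemma~\ref{lem:noise} and Gaussian tail bounds show that, with high
probability, all samples are $O(\upsilon\sqrt t)$. Quantizing them in steps of
$c\upsilon/(\lambda\sqrt t)$ then causes an error that $\eta_{ij}$ absorbs. For dense networks with
this signalling rate, the tolerated turnover rate is therefore optimal up to polylogarithmic factors.

\section{Discussion}
In the model studied here, internal noise lets a memory outlive its synapses by a superpolynomial
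factor. Redundancy among the constraints removes the stored weights from the noise correlations.
Negative feedback limits the influence of any one failed synapse. Rounding stops the remaining small
errors from accumulating, as thresholding does for neural states in \cite{KSSV}.

The mechanism has two observable consequences. First, by \eqref{eq:cov}, the repair signal is
proportional to $\upsilon^2-\nu^2$, so it vanishes when the layers are equally noisy. Second, a
synapse between healthy neurons sees almost no correlation, however strong it is. This differs from
the model of \cite{WK}, in which stronger synapses see larger correlations.

The assumptions also mark what is left open. Our idle dynamics is linear with Gaussian noise, whereas
recall in \cite{KSSV} uses threshold neurons with bounded noise. Forward and backward weights are
tied, the epochs are synchronous, and the wiring and the shared parameters are permanent. The
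extension in Theorem~\ref{th:embed} is computed in advance, and we have not optimized the exponents
in Theorem~\ref{th:main}. It would be of interest to know whether a network can learn such an
extension by a local rule, and whether this repair rule can reach comparable lifetimes and storage
with a constant number of weight levels.

\appendices
\section{Probabilistic Tools}\label{app:tools}
\emph{(T1) Hanson--Wright inequality \cite{RV13}.} Let $g$ have independent, centered, unit-variance
coordinates with subgaussian norms bounded by a constant. For every square matrix $\Phi$ and
$\tau>0$,
\[
\Pr\{|g^\top\Phi g-\tr\Phi|>\tau\}\le2\exp\bigl(-c\min\{\tau^2/\fro\Phi^2,\ \tau/\|\Phi\|\}\bigr).
\]

\emph{(T2) Random principal submatrices \cite{Tropp}.} Let $H$ be a symmetric $n\times n$ matrix
with zero diagonal, and let $S$ contain each index independently with probability $\delta$. For
$t\ge\max\{2,2\ln n\}$,
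\[
\bigl(\Ex\|H_{SS}\|^t\bigr)^{1/t}\le
C\Bigl(t\max_{a,b}|H_{ab}|+\sqrt{\delta t}\,\max_a\|He_a\|+\delta\|H\|\Bigr).
\]

\emph{(T3) Least singular value \cite{RV09}.} For each $\alpha'<1$ there is $c>0$ such that an
$n'\times p$ matrix of independent uniform signs, with $p\le\alpha'n'$, has least singular value at
least $c\sqrt{n'}$ except with probability $2e^{-cn'}$.

\emph{(T4) Chernoff bound.} If $X$ is a sum of independent variables with values in $[0,a]$, then
$\Pr\{X>2\Ex X+at\}\le e^{-t}$. This follows from $\Ex e^{X/a}\le e^{(e-1)\Ex X/a}$.

\section{Proof of Theorem~\ref{th:hebb}}\label{app:hebb}
Hoeffding's inequality and a union bound give the bound on the entries. By (T3), $\Xi$ and $\Psi$
have least singular values $\Omega(\sqrt n)$ with high probability. The nonzero singular values of
$\Psi\Xi^\top$ are then $\Omega(n)$. On the pattern layer, $\Pi=I-\Xi\Gamma^{-1}\Xi^\top$ with
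$\Gamma=\Xi^\top\Xi$. The other layer is treated in the same way.

For a set $S$ of rows, let $\Xi_S$ be the matrix of those rows, and let
$\Gamma_S=\Gamma-\Xi_S^\top\Xi_S$. This matrix is independent of $\Xi_S$. For small enough $\beta$,
(T3) and a union bound give $\Gamma_S\succeq cnI$ for all $|S|\le\beta n$, with $c$ independent of
$\beta$. The Woodbury identity yields
\begin{equation}\label{eq:wood}
\Pi_{SS}=\bigl(I+\Xi_S\Gamma_S^{-1}\Xi_S^\top\bigr)^{-1},\qquad
0\le\tr\Gamma_S^{-1}-\tr\Gamma^{-1}\le C|S|/n .
\end{equation}
The second relation holds because $\Gamma_S^{-1}-\Gamma^{-1}$ is positive semidefinite, with rank at
most $|S|$ and norm at most $C/n$. For a fixed unit vector $v$, the coordinates of $\Xi_S^\top v$
satisfy the hypotheses of (T1). Given any $\Gamma_S\succeq cnI$, we obtain for $0<\tau\le1$
\begin{equation}\label{eq:hw}
\Pr\bigl\{|v^\top\Xi_S\Gamma_S^{-1}\Xi_S^\top v-\tr\Gamma_S^{-1}|>\tau\bigr\}\le2e^{-c\tau^2n}.
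\end{equation}

First take $S=\{i\}$ and $\tau=n^{-1/4}$. By \eqref{eq:wood} and \eqref{eq:hw}, all diagonal entries
of $\Pi$ in this layer equal $(1+\tr\Gamma^{-1})^{-1}+o(1)$. They sum to $n-p$, so this common value
is $\bar\gamma+o(1)$. They are also at most $1$, so they lie in $[7\gamma/8,\gamma]$ for large $n$.

Let $\xi_i$ be the $i$th row of $\Xi$, written as a column. For $i\ne j$, the Sherman--Morrison
formula gives $|\Pi_{ij}|\le|\xi_i^\top\Gamma_{\{i\}}^{-1}\xi_j|$. The vector
$\Gamma_{\{i\}}^{-1}\xi_j$ is independent of $\xi_i$ and has norm at most $C/\sqrt n$. Hoeffding's
inequality gives $|\Pi_{ij}|\le C\sqrt{\ln n/n}$ for all $i\ne j$ with high probability. This proves
the first part.

For the second, let $\tau$ be a small multiple of $\min\{\theta,1\}$. Apply \eqref{eq:hw} to every
$S$ with $|S|\le\beta n$ and every $v$ in a $1/4$-net of its unit sphere. There are
$e^{O(\beta\ln(1/\beta)n)}$ such pairs, so the union bound succeeds for small $\beta$. It gives
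\[
\|\Xi_S\Gamma_S^{-1}\Xi_S^\top-(\tr\Gamma^{-1})I\|\le2\tau+C\beta .
\]
Inversion is $1$-Lipschitz on symmetric matrices that are at least $I$. So \eqref{eq:wood} gives
$\|\Pi_{SS}-\bar\gamma I\|\le2\tau+C\beta+o(1)\le\theta$. \hfill\IEEEQED

\end{document}
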